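# On the limits of active learning with Gaussian process priors for compositional functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giordano, Ray and Schmidt-Hieber showed that no Gaussian process prior attains the minimax rate $n^{-1/3}$ for generalized additive functions in dimension $d\ge3$. Their argument needs the posterior mean to be linear in the responses, which fails when the design is chosen sequentially. We determine how far their result extends to such designs. If $n$ labels are requested from a pool of $N$ uniform inputs, the best contraction rate over all Gaussian process priors and all acquisition rules is of exact order $\max\{N^{-1/(2+d)},n^{-1/d}\}$. Sequential design can thus close the gap for $d=3$, but in no higher dimension. For posterior means of priors with bounded variance, the best rate over all designs is $n^{-1/\max\{3,d-2\}}$. For stationary priors with polynomially bounded variance, no design improves the contraction rate $n^{-1/(2+d)}$ by more than a logarithm.

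## 1 Introduction

A Gaussian process (GP) with a fixed kernel does not learn features. Giordano, Ray and Schmidt-Hieber [11] made this precise for generalized additive functions $h(g_1(x_1)+\dots+g_d(x_d))$ with Lipschitz components. In the white noise model, no GP posterior contracts faster than $n^{-(2+d)/(4+4d)}$ over this class, whereas deep GP priors reach $n^{-1/3}$ up to logarithms [9]. They conjectured that their bound persists for non-uniform i.i.d. designs, and asked whether every GP suffers from the curse of dimensionality.

In active learning and Bayesian optimization [16, 19], GPs are used with design points that are selected one at a time. The selection rule can be nonlinear in the earlier responses, so it may discover structure that the kernel does not encode. The posterior is still given by the usual conjugate formulas. However, its mean is no longer a linear estimator, and both proofs in [11] break down.

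We find the exact rates in this setting. In dimension three, two rounds of sampling allow a suitable GP posterior to contract at the minimax rate, so the theorem of [11] does not extend. In every higher dimension the gap remains, for all priors and all acquisition rules. The posterior mean can converge polynomially faster than the posterior contracts, and can even be minimax in every dimension. These gains require very inhomogeneous priors. For stationary priors, sequential design does essentially nothing for the contraction rate.

Earlier lower bounds for GP priors concern data collected without feedback. Castillo [5] bounds the rate of a given prior through its concentration function. Agapiou and Wang [2] treat all GP priors on Besov classes, using the linear minimax theory of [8]. For compositional functions, Abraham and Deo [1] prove $d$-dimensional lower bounds for a family of rescaled GP priors, and [10] studies the neural tangent kernel. Further upper bounds for deep GPs appear in [6].

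On the sequential side, Castro, Willett and Nowak [7] show that active learning does not improve minimax rates over Hölder balls. That bound applies to all estimators, so it cannot separate GPs from deep methods. Lai and Wei [14] and Lattimore [15] construct adaptive designs under which least squares estimators fit much more noise than usual. Our upper bounds use the same effect to steer a posterior towards the truth.

Our lower bounds rest on a dichotomy for the prior. If its effective dimension is large, the posterior is too diffuse. If it is small, then approximating some generalized additive function requires a large norm in the reproducing kernel Hilbert space (RKHS). We show that the posterior mean cannot reach this norm while remaining close to the truth.

## 2 Main results

### 2.1 Problem setup and sequential designs

Fix $d\ge3$. We observe
$$Y_t=f(X_t)+w_t,\qquad w_t\overset{iid}{\sim}N(0,1),\qquad t=1,\dots,n. \tag{1}$$
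A *sequential design* chooses $X_t\in[0,1]^d$ as a measurable function of the earlier observations and of auxiliary randomness. This randomness is independent of the noise, and its law does not depend on $f$. The design may stop early, so $n$ is a budget. It may also depend on $n$ and on the prior. We write $\mathcal D_n$ for the data, and $P_{f_0},E_{f_0}$ for probability and expectation when $f=f_0$.

**Definition 1.** Let $n\le N<\infty$. A design has *intensity at most $N$* if
$$E_{f_0}\#\{t:X_t\in A\}\le N\operatorname{vol}(A)$$
for all Borel sets $A$ and all $f_0$. Every design has intensity at most $N=\infty$.

The main example is *pool-based* active learning. The learner sees $N$ independent uniform points and sequentially labels at most $n$ of them, each at most once. A second example is a design in which every $X_t$ has conditional density at most $B$ given the past, for which $N=Bn$. The uniform i.i.d. design has $N=n$.

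A *GP prior* $\Pi$ is the law of
$$f(x)=\sum_{j}\xi_j\varphi_j(x),\qquad \xi_j\overset{iid}{\sim}N(0,1). \tag{2}$$
Here the $\varphi_j$ are measurable, and the kernel $K(x,y)=\sum_j\varphi_j(x)\varphi_j(y)$ has a finite and integrable diagonal. This covers all mean-zero GPs with a continuous kernel. The prior may depend on $n$ and $N$. We write $\bar f_n$ for the posterior mean.

As in [11], $\mathcal G$ is the class of functions $h(\sum_{i=1}^d g_i(x_i))$ for which $h,g_1,\dots,g_d$ are 1-Lipschitz and bounded by one.

**Notation.** Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$ unless stated otherwise. We write $L^2=L^2[0,1]^d$ and $a\vee b=\max\{a,b\}$.

### 2.2 Exact rates for arbitrary Gaussian process priors

Set
$$\varepsilon_{n,N}=N^{-\frac1{2+d}}\vee n^{-\frac1d}.$$

**Theorem 1.** *For every $\delta\in(0,1)$ there is $c=c(d,\delta)>0$ with the following property. For all $1\le n\le N\le\infty$, every GP prior and every sequential design of intensity at most $N$,*
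$$\sup_{f_0\in\mathcal G}E_{f_0}\Pi\big(f:\|f-f_0\|_{L^2}\ge c\,\varepsilon_{n,N}\,\big|\,\mathcal D_n\big)\ge1-\delta. \tag{3}$$

For $d\ge4$, every GP posterior is therefore polynomially suboptimal under every design, and the exponent of its rate tends to zero with $d$. Taking $N=Bn$ gives the bound $n^{-1/(2+d)}$ for designs with bounded conditional densities. This proves the conjecture of [11] on non-uniform designs, with a stronger rate and without independence. Heteroscedastic noise is covered by Remark 1 below.

Both terms in $\varepsilon_{n,N}$ are sharp.

**Theorem 2.** *For all integers $N\ge n\ge n_0(d)$, there are a GP prior and a design that labels at most $n$ points of a pool of size $N$, in two rounds, such that*
$$\sup_{f_0\in\mathcal G}E_{f_0}\int\|f-f_0\|_{L^2}^2\,d\Pi(f\mid\mathcal D_n)\le C\varepsilon_{n,N}^2 .$$

Since $\varepsilon_{n,n^2}=\varepsilon_{n,\infty}$, this also settles the case $N=\infty$. For $N\le n^{(2+d)/d}$, a GP can do as well with $n$ labels as the best GP does when the entire pool is labelled. For $d=3$, a pool of size $n^{5/3}$ gives the rate $n^{-1/3}$, which is faster than the bound $n^{-5/16}$ of [11].

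In [11], the lower bound for the posterior is deduced from one for its mean. Under sequential designs the two have different optimal rates.

**Theorem 3.** *For $n\ge n_0(d)$ and $v\ge2$,*
$$\inf\ \sup_{f_0\in\mathcal G}E_{f_0}\|\bar f_n-f_0\|_{L^2}\asymp n^{-\frac13}\vee(nv)^{-\frac1{d-2}},$$
*where the infimum is over all sequential designs and all GP priors with $\sup_xK(x,x)\le v$.*

The proof also shows that $n^{-1/3}$ remains the minimax rate under sequential designs. With bounded prior variance, the posterior mean can thus be minimax exactly when $d\le5$. In higher dimensions it can be minimax once $v$ is of order $n^{(d-5)/3}$. In particular, Theorem 1 cannot be deduced from a lower bound for posterior means.

### 2.3 A sharper lower bound for homogeneous and stationary priors

Let $\tau_n^2(x)$ be the posterior variance of $f(x)$ in the white noise model with noise level $n^{-1/2}$. If $\varphi_j=\sqrt{\lambda_j}\phi_j$ in (2), with $(\phi_j)$ orthonormal, then
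$$\tau_n^2(x)=\sum_j\frac{\lambda_j}{1+n\lambda_j}\phi_j(x)^2 .$$
Call the prior *$\kappa$-homogeneous* if $\sup_x\tau_n^2(x)\le\kappa\int\tau_n^2$. Stationary periodic priors are 1-homogeneous. The wavelet priors of [11] are $\kappa$-homogeneous when their variances depend only on the resolution levels, with $\kappa$ determined by $d$ and the basis.

Call the prior *stationary* if $K(x,y)=\int\cos(\omega\cdot(x-y))\,d\mu(\omega)$ for a finite measure $\mu$ on $\mathbb R^d$. This includes Matérn and squared exponential kernels with arbitrary $n$-dependent smoothness and length scales.

**Theorem 4.** *Let $\delta\in(0,1)$ and consider any sequential design.*

*(i) If the prior is $\kappa$-homogeneous, then (3) holds with radius $c\,n^{-1/(2+d)}$, where $c=c(d,\delta,\kappa)>0$.*

*(ii) If the prior is stationary with $K(x,x)\le n^A$ for some $A\ge0$, then (3) holds with radius $n^{-1/(2+d)}/\log n$ for all $n\ge n_0(d,\delta,A)$.*

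The rate in (i) is attained without feedback. It suffices to put independent $N(0,1)$ heights on about $n^{d/(2+d)}$ congruent cubes and to sample each cube equally often.

## 3 Discussion

The priors and designs in Theorems 2 and 3 are not proposals for practice. The design first computes a nonlinear estimate of $f_0$. It then transmits this estimate to the GP through its choice of sampling locations, in a small region where the prior is very rough. The constructions mark the point beyond which no lower bound for all GP priors can go. Theorem 4 shows that the priors in common use allow no such gain.

Three questions remain. We do not know whether the logarithm and the variance condition in Theorem 4(ii) are necessary. We have not determined the best rate of the posterior mean for stationary priors or for finite pools. Finally, as in [11], the kernel is fixed before the data are seen, so refitting hyperparameters between queries is not covered.

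## 4 Proofs

Let $\Phi(x)=(\varphi_j(x))_j\in H=\ell^2$. Any other map into a real separable Hilbert space with $\langle\Phi(x),\Phi(y)\rangle=K(x,y)$ serves equally well. Put $\Phi_t=\Phi(X_t)$. If the design has stopped before time $t$, set $\Phi_t=0$ and $f_0(X_t)=0$. For a positive operator $A$, write $\|h\|_A^2=\langle h,Ah\rangle$. Define
$$V=I+\sum_{t=1}^n\Phi_t\otimes\Phi_t,\qquad \bar\theta=V^{-1}\sum_{t=1}^nY_t\Phi_t,\qquad M=\sum_{t=1}^nw_t\Phi_t .$$
The selection rule does not involve $f$, so it cancels in Bayes' formula. The posterior is therefore Gaussian, with mean and integrated variance
$$\bar f_n(x)=\langle\bar\theta,\Phi(x)\rangle,\qquad S=\int\|\Phi(x)\|_{V^{-1}}^2\,dx .$$

We compare $V$ with its white noise counterpart at an auxiliary sample size $\nu>0$. Let $T=\int\Phi(x)\otimes\Phi(x)\,dx$ and
$$W_\nu=I+\nu T,\qquad \tau_\nu^2(x)=\|\Phi(x)\|^2_{W_\nu^{-1}},\qquad D_\nu=\nu\int\tau_\nu^2=\operatorname{tr}(\nu TW_\nu^{-1}).$$
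The effective dimension $D_\nu$ depends only on the prior. The design enters through
$$L_\nu=\sum_{t=1}^n\|\Phi_t\|^2_{W_\nu^{-1}},\qquad Z_\nu=\|M\|^2_{(V+\nu T)^{-1}} .$$

### 4.1 Reducing posterior contraction to the posterior second moment

Let $\rho^2=\|\bar f_n-f_0\|_{L^2}^2+S$.

**Lemma 5.** *For every $r>0$, $\ \Pi(f:\|f-f_0\|_{L^2}\le r\mid\mathcal D_n)\le2r/\rho$.*

*Proof.* In a basis that diagonalizes the posterior covariance, $f-f_0$ has independent $N(b_j,s_j^2)$ coordinates with $\sum_j(b_j^2+s_j^2)=\rho^2$. The posterior expectation of $\exp(-\|f-f_0\|_{L^2}^2/(2r^2))$ equals
$$\prod_j\Big[\Big(1+\frac{s_j^2}{r^2}\Big)\exp\Big(\frac{b_j^2}{r^2+s_j^2}\Big)\Big]^{-1/2}\le\prod_j\Big(1+\frac{s_j^2+b_j^2}{r^2}\Big)^{-1/2}\le\frac r\rho .$$
Apply Markov's inequality and $e^{1/2}\le2$. ∎

To prove (3) with a radius of order $\varepsilon$, it thus suffices to find, for every $\delta\in(0,1)$, a constant $c>0$ and an $f_0\in\mathcal G$ with
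$$P_{f_0}(\rho\ge c\varepsilon)\ge1-\delta. \tag{4}$$

### 4.2 General lower bounds for the posterior spread and the posterior mean

The first lemma gives pathwise versions of the learning curve bounds of Micchelli and Wahba [17] and Opper and Vivarelli [18].

**Lemma 6.** *For all $\nu>0$, $\ \nu S\ge D_\nu-n$ and $\ \nu S\,(D_\nu+L_\nu)\ge D_\nu^2$.*

*Proof.* Let $P$ be the projection onto the span of $\Phi_1,\dots,\Phi_n$, so that $V^{-1}\succeq I-P$. The positive operator $\nu TW_\nu^{-1}$ is bounded above by both $\nu T$ and $I$. Hence
$$\nu S=\operatorname{tr}(\nu TV^{-1})\ge\operatorname{tr}\big(\nu TW_\nu^{-1}(I-P)\big)\ge D_\nu-n .$$

Next, $\tau_\nu^2(x)\le\|\Phi(x)\|_{V^{-1}}\|W_\nu^{-1}\Phi(x)\|_V$. Integrating and using the Cauchy–Schwarz inequality gives $(D_\nu/\nu)^2\le S\int\|W_\nu^{-1}\Phi(x)\|_V^2\,dx$. Since $I\preceq W_\nu$ and $\nu T\preceq W_\nu$, the last integral equals
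$$\int\|W_\nu^{-1}\Phi(x)\|^2dx+\sum_t\|W_\nu^{-1}\Phi_t\|_T^2\le\frac{D_\nu+L_\nu}{\nu}. \qquad ∎$$

The next lemma limits how much noise a design can accumulate. Its third bound is the argument of Lai and Wei [14].

**Lemma 7.** *For all $f_0$ and $\nu>0$, $\ E_{f_0}Z_\nu\le\min\{n,\ E_{f_0}L_\nu,\ E_{f_0}\log\det V\}$.*

*Proof.* We have $Z_\nu\le\|M\|_{V^{-1}}^2$ and $Z_\nu\le\|M\|^2_{W_\nu^{-1}}$. For every $h\in H$, $\langle M,h\rangle^2\le\|h\|_V^2\sum_tw_t^2$. So $\|M\|^2_{V^{-1}}\le\sum_tw_t^2$, which gives the first bound.

For the second, assume $E_{f_0}L_\nu<\infty$. The operator $W_\nu$ is deterministic, so the $w_tW_\nu^{-1/2}\Phi_t$ are square integrable martingale differences. Thus $E_{f_0}\|M\|^2_{W_\nu^{-1}}=E_{f_0}L_\nu$.

For the third, let $M_t,V_t$ be the versions of $M,V$ based on the first $t$ observations. Given the past and $X_t$, the expectation of $\|M_t\|^2_{V_t^{-1}}$ is $\|M_{t-1}\|^2_{V_t^{-1}}+\|\Phi_t\|^2_{V_t^{-1}}$. The first term is at most $\|M_{t-1}\|^2_{V_{t-1}^{-1}}$. With $s=\|\Phi_t\|^2_{V_{t-1}^{-1}}$, the second term is
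$$\frac s{1+s}\le\log(1+s)=\log\det V_t-\log\det V_{t-1}.$$
Sum over $t$. ∎

For an integer $k\ge1$, put
$$m=k^d,\qquad a=\frac1{9k},\qquad e_\omega(x)=\sqrt2\cos(2\pi\,\omega\cdot x),\quad\omega\in\{1,\dots,k\}^d .$$
The $m$ functions $e_\omega$ are orthonormal. Each $ae_\omega$ lies in $\mathcal G$, as one sees by taking $g_i(x_i)=\omega_ix_i/k$ and $h(u)=\sqrt2a\cos(2\pi ku)$. Barron [4] used such functions to bound linear approximation from below. Averaging over orthogonal alternatives is also the idea behind Lemma 7 of [11].

The following lemma replaces the bias–variance decomposition.

**Lemma 8.** *Let $\nu\ge n$ and $D_\nu\le m/100$. There is $f_0\in\mathcal G$ such that, under $P_{f_0}$ and for any design, $Z_\nu\le\nu a^2$ implies $\|\bar f_n-f_0\|_{L^2}>a/2$.*

*Proof.* Let $h_\omega=\int e_\omega(x)\Phi(x)\,dx$. Bessel's inequality gives
$$\sum_\omega\|h_\omega\|^2_{W_\nu^{-1}}\le\int\|\Phi(x)\|^2_{W_\nu^{-1}}\,dx=\frac{D_\nu}\nu .$$
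Choose $\omega$ with $\|h_\omega\|^2_{W_\nu^{-1}}\le1/(100\nu)$, and let $f_0=ae_\omega$. Put $U=V+\nu T$. Since $U\succeq W_\nu$,
$$\langle\bar f_n,e_\omega\rangle_{L^2}=\langle\bar\theta,h_\omega\rangle\le\frac{\|\bar\theta\|_U}{10\sqrt\nu}. \tag{5}$$
The definition of $\bar\theta$ gives
$$\|\bar\theta\|_U^2=\sum_tf_0(X_t)\langle\bar\theta,\Phi_t\rangle+\langle M,\bar\theta\rangle+\nu\|\bar f_n\|_{L^2}^2 .$$
Both $\sum_t\langle\bar\theta,\Phi_t\rangle^2$ and $\nu\|\bar f_n\|^2_{L^2}$ are at most $\|\bar\theta\|_U^2$. The Cauchy–Schwarz inequality therefore yields
$$\|\bar\theta\|_U\le\sqrt n\,\|f_0\|_\infty+\sqrt{Z_\nu}+\sqrt\nu\,\|\bar f_n\|_{L^2}. \tag{6}$$

Suppose that $Z_\nu\le\nu a^2$ and $\|\bar f_n-f_0\|_{L^2}\le a/2$. The left side of (5) is then at least $a/2$. By (6), the right side is at most $(\sqrt2+1+3/2)a/10<a/2$, a contradiction. ∎

### 4.3 Proof of Theorems 1 and 4(i)

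Given $\nu\ge1$, the choice $k=\lceil\nu^{1/(2+d)}\rceil$ satisfies
$$k^{-1}\asymp\nu^{-\frac1{2+d}},\qquad \nu a^2\ge c_1m,\qquad m/\nu\ge k^{-2}, \tag{7}$$
where $c_1=2^{-d-2}/81$.

**Lemma 9.** *Let $\nu\ge n$, and suppose that $E_{f_0}L_\nu\le\kappa D_\nu$ for all $f_0\in\mathcal G$. Then (4) holds with $\varepsilon=\nu^{-1/(2+d)}$ and $c=c(d,\delta,\kappa)$.*

*Proof.* Take $k$ as in (7), and let $\eta=\min\{1/100,\ c_1\delta/\kappa\}$.

If $D_\nu\le\eta m$, take $f_0$ from Lemma 8. By Lemma 7,
$$P_{f_0}(Z_\nu>\nu a^2)\le\frac{\kappa\eta m}{c_1m}\le\delta .$$
Hence $\rho>a/2$ with probability at least $1-\delta$.

If $D_\nu>\eta m$, take $f_0=0$. With probability at least $1-\delta$ we have $L_\nu\le\kappa D_\nu/\delta$. On this event, Lemma 6 gives
$$\rho^2\ge S\ge\frac{D_\nu}{\nu(1+\kappa/\delta)}\ge\frac{\eta k^{-2}}{1+\kappa/\delta}. \qquad ∎$$

*Proof of Theorem 4(i).* Every design satisfies $L_n\le n\sup_x\tau_n^2(x)\le\kappa D_n$. Apply Lemma 9 with $\nu=n$. ∎

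*Proof of Theorem 1.* If $N<\infty$, Definition 1 gives $E_{f_0}L_N\le N\int\tau_N^2=D_N$. Lemma 9 then yields (4) with $\varepsilon=N^{-1/(2+d)}$.

It remains to prove (4) with $\varepsilon=n^{-1/d}$ for an arbitrary design. Let $k=\lceil(200n/\delta)^{1/d}\rceil$ and $\nu=m/a^2\ge n$.

If $D_\nu\le m/100$, take $f_0$ from Lemma 8. By Lemma 7, $P_{f_0}(Z_\nu>\nu a^2)\le n/m\le\delta$. So $\rho>a/2$ with probability at least $1-\delta$.

If $D_\nu>m/100$, Lemma 6 gives $S\ge(m/100-n)/\nu\ge a^2/200$ surely. Since $a\ge c(d,\delta)n^{-1/d}$, (4) holds in both cases. ∎

**Remark 1.** Suppose that the noise has a known standard deviation $\sigma(X_t)\ge\sigma_0$, where $0<\sigma_0\le1$. Divide $Y_t$, $\Phi_t$ and $f_0(X_t)$ by $\sigma(X_t)$. Lemmas 5–7 are unchanged, and Lemmas 8 and 9 hold for $\nu\ge n/\sigma_0^2$. Replacing $N$ by $N/\sigma_0^2$ and $n$ by $n/\sigma_0^2$ in the choices above proves Theorem 1, with $c$ depending also on $\sigma_0$.

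### 4.4 Construction of switches and proof of Theorem 2

Let $k=2^J$, and partition $[0,1]^d$ into $m=k^d$ cubes of side $1/k$, called cells. Each $g\in\mathcal G$ satisfies $|g|\le1$ and $|g(x)-g(y)|\le|x-y|_1$, so it varies by at most $d/k$ on a cell.

Let $(\psi_\gamma)$ be the Haar basis of the functions that are constant on cells, and let $P_J$ be the projection onto this space. Level $j\in\{0,\dots,J-1\}$ has at most $2^d$ basis functions on each dyadic cube of side $2^{-j}$, each of modulus $2^{jd/2}$ there. We count the constant function in level 0. For $g\in\mathcal G$ and $\gamma$ in level $j$,
$$|\langle g,\psi_\gamma\rangle_{L^2}|\le d\,2^{-j(1+d/2)},\qquad\|g-P_Jg\|_\infty\le d/k. \tag{8}$$

Our priors are Haar series $\sum_\gamma b_\gamma\xi_\gamma\psi_\gamma$, modified on a small set. The modification lets the design produce artificial observations with a mean of its choice.

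Let $u$ be a linear combination of the $\xi_\gamma$. A *switch for $u$* consists of four disjoint sets $A^+,A^-,B^+,B^-$ in one cell, together with its own independent variable $\zeta\sim N(0,1)$. On these sets the process is redefined as
$$f=\pm\zeta\ \text{ on }A^\pm,\qquad f=\zeta\pm u\ \text{ on }B^\pm .$$
Given one point in each of the four sets, the design *operates the switch with target* $\alpha\in[-1/3,1/3]$ as follows.

1. Label the points in $A^+$ and $A^-$. Call the responses $Y^+,Y^-$, and put $\Delta=Y^+-Y^-$.
2. Draw an independent sign $\epsilon\in\{\pm1\}$ with mean $3\sqrt\pi\alpha/2$, and put $s=-\epsilon\operatorname{sign}(\Delta)$.
3. Label the point in $B^s$, and call the response $Y'$.

The *output* of the switch is $z=s(Y'-\Delta/3)$.

**Lemma 10.** *(i) In the posterior of $\xi=(\xi_\gamma)$, the three labels act as one observation $z$ of $u$ with Gaussian noise of variance $4/3$. Given $\xi$, the posterior of $\zeta$ is $N((\Delta+Y'-su)/4,\,1/4)$.*

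*(ii) For $f_0\in\mathcal G$, we have $|E_{f_0}z-\alpha|\le C/k$. The second moments of $z$, $\Delta$ and $Y'$ are at most $C$.*

*Proof.* (i) The prior density of $\zeta$ times the likelihood of the three labels is proportional to
$$\exp\Big(-\tfrac32(\zeta-\Delta/3)^2-\tfrac12(Y'-su-\zeta)^2\Big).$$
This gives the conditional law of $\zeta$. Integrating out $\zeta$ leaves a multiple of $\exp(-\tfrac38(z-u)^2)$.

(ii) Write $z=sY'+\epsilon|\Delta|/3$. Here $\Delta\sim N(\beta,2)$ with $|\beta|\le d/k$. Thus $\big|E|\Delta|-2/\sqrt\pi\big|\le d/k$ and $|Es|\le|E\operatorname{sign}(\Delta)|\le d/k$.

The noise in $Y'$ is independent of $s$, and the values of $f_0$ at the two possible locations differ by at most $d/k$. Hence $|E(sY')|\le2d/k$. Since $E\epsilon\cdot2/(3\sqrt\pi)=\alpha$, the first claim follows. The moment bounds follow from $|f_0|\le1$. ∎

The targets come from a least squares estimator. The following standard bound is proved in Appendix A.1.

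**Lemma 11.** *There is a finite set $\mathcal N\subset\mathcal G$, depending on $k$, with the following property. Suppose we label $\ell$ i.i.d. points whose law gives mass $1/m$ to every cell. Then the least squares estimator $\hat g$ over $\mathcal N$ satisfies*
$$\sup_{f_0\in\mathcal G}E_{f_0}\|\hat g-f_0\|_{L^2}^2\le C(k^{-2}+k/\ell).$$

*Proof of Theorem 2.*

**The prior.** For $\gamma$ in level $j$, let $b_\gamma=3d\,2^{-j(1+d/2)}$, and create $r_j=\lceil2^{5(J-j)/2}\rceil$ switches for $u=\xi_\gamma$. Because $d>5/2$, the total number of switches is at most
$$\sum_{j<J}2^{d+jd}r_j\le C_1m$$
for an integer $C_1=C_1(d)$. Let $k$ be the largest power of two with
$$k^{2+d}\le N\qquad\text{and}\qquad(1+3C_1)k^d\le n .$$
Then $1/k\asymp\varepsilon_{n,N}$, and $k$ is large when $n$ is large.

Place at most $C_1$ switches in each cell, giving each of their sets volume $1/N$. In each cell also reserve a *blind set* of volume $2/N$, on which $f=0$. For large $k$ these sets can all be chosen disjoint. Their union $\mathcal E$ has volume at most $(2+4C_1)m/N\le Ck^{-2}$. Outside $\mathcal E$, let $f=\sum_\gamma b_\gamma\xi_\gamma\psi_\gamma$.

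**The design.** Label the first $m$ pool points that fall in the blind sets, and compute $\hat g$ from them. If there are fewer than $m$ such points, put $\hat g=0$. By Chebyshev's inequality this has probability at most $2/m$. Otherwise the labelled points are i.i.d. uniform on the union of the blind sets. Since $m\ge k^3$, Lemma 11 gives
$$E_{f_0}\|\hat g-f_0\|^2_{L^2}\le Ck^{-2}. \tag{9}$$
These labels do not affect the posterior, because the process vanishes at their locations.

Call a switch *usable* if each of its four sets contains a pool point. Operate every usable switch for $\xi_\gamma$, using the first pool point in each set, with target
$$\alpha_\gamma=\langle\hat g,\psi_\gamma\rangle_{L^2}/b_\gamma .$$
By (8), $|\alpha_\gamma|\le1/3$. The design uses at most $(1+3C_1)m\le n$ labels. Only the choices between $B^+$ and $B^-$ depend on responses, so two rounds suffice.

**The number of usable switches.** A given switch has exactly one pool point in each of its sets with probability
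$$N(N-1)(N-2)(N-3)\,N^{-4}(1-4/N)^{N-4}.$$
This exceeds $e^{-5}$ for large $N$. Let $R_\gamma$ be the number of usable switches for $\xi_\gamma$, so that $ER_\gamma\ge e^{-5}r_j$.

Multinomial counts are negatively associated [13], which means that increasing functions of disjoint groups of counts have non-positive covariance. Hence $\operatorname{Var}R_\gamma\le ER_\gamma$, and Chebyshev's inequality gives
$$E\frac1{1+R_\gamma}\le\frac2{ER_\gamma}+P\big(R_\gamma\le\tfrac12ER_\gamma\big)\le\frac6{ER_\gamma}\le\frac C{r_j}. \tag{10}$$

**The risk.** Let $z_1,\dots,z_{R_\gamma}$ be the outputs of the usable switches for $\xi_\gamma$. By Lemma 10(i),
$$\xi_\gamma\mid\mathcal D_n\sim N\Big(\frac{\sum_iz_i}{R_\gamma+4/3},\ \frac{4/3}{R_\gamma+4/3}\Big).$$
Given the pool and the labels from the blind sets, the $z_i$ are independent and satisfy Lemma 10(ii). Write $\mathbb E$ for the expectation over both the data and a posterior draw. By (10),
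$$\mathbb E(\xi_\gamma-\alpha_\gamma)^2\le C\Big(E\frac1{1+R_\gamma}+k^{-2}\Big)\le C(r_j^{-1}+k^{-2}).$$
Summing over $\gamma$,
$$\mathbb E\Big\|\sum_\gamma b_\gamma\xi_\gamma\psi_\gamma-P_J\hat g\Big\|^2_{L^2}\le C\sum_{j<J}2^{-2j}\big(2^{-5(J-j)/2}+k^{-2}\big)\le Ck^{-2}.$$
Together with (8) and (9), this bounds the squared error outside $\mathcal E$ by $Ck^{-2}$.

We also have $\mathbb E\xi_\gamma^2\le C$. Lemma 10 then gives $\mathbb E\zeta^2\le C$ for every operated switch, while the other variables $\zeta$ keep their prior law. So $\mathbb E(f(x)-f_0(x))^2\le C$ for $x\in\mathcal E$, and $\mathcal E$ also contributes at most $Ck^{-2}$. ∎

## A Remaining proofs: Lemma 11 and Theorems 3 and 4(ii)

### A.1 Proof of Lemma 11

The 1-Lipschitz functions bounded by one on $[0,1]$, or on $[-d,d]$, have sup-norm entropy at most $C/r$ at scale $r\le1$. Approximating $h,g_1,\dots,g_d$ separately gives a sup-norm $1/k$-net $\mathcal N\subset\mathcal G$ with $\log|\mathcal N|\le Ck$.

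Choose $g_0\in\mathcal N$ with $\|g_0-f_0\|_\infty\le1/k$. Fix $g\in\mathcal N$ and put $u=g-g_0$. If $\hat g=g$, then comparing residual sums of squares and using $2(f_0-g_0)u\le u^2/2+2k^{-2}$ gives
$$\sum_{i=1}^\ell\big(2w_iu(X_i)-\tfrac12u(X_i)^2+2k^{-2}\big)\ge0 .$$
Multiply by $1/8$, exponentiate and take expectations. Since $u^2\le4$,
$$P_{f_0}(\hat g=g)\le e^{\ell/(4k^2)}\big(Ee^{-u(X_1)^2/32}\big)^\ell\le\exp\Big(\frac\ell{4k^2}-\frac{\ell\,Eu(X_1)^2}{64}\Big).$$
The function $u$ varies by at most $2d/k$ on a cell, so $Eu(X_1)^2\ge\frac12\|u\|^2_{L^2}-4d^2k^{-2}$. A union bound yields
$$P_{f_0}\big(\|\hat g-g_0\|^2_{L^2}\ge y\big)\le\exp\big(Ck+C\ell k^{-2}-\ell y/128\big).$$
Integrate the minimum of this bound and one over $y>0$. ∎

### A.2 Proof of Theorem 3

**Lower bound.** The term $n^{-1/3}$ applies to all estimators, by the argument of [7]. Consider the functions
$$\sum_{i=1}^k\sigma_i\Big(\frac1{2k}-\Big|x_1-\frac{i-1/2}k\Big|\Big)_+,\qquad\sigma\in\{0,1\}^k .$$
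They lie in $\mathcal G$ and differ pointwise by at most $1/(2k)$. By the chain rule, the Kullback–Leibler divergences between the corresponding laws of $\mathcal D_n$ are at most $n/(8k^2)$ under any design. The Varshamov–Gilbert bound provides $2^{k/8}$ of these functions at pairwise $L^2$-distance at least $c/k$. Fano's inequality [20, Chapter 2] with $k=\lceil Cn^{1/3}\rceil$ gives the claim.

For the second term, use the notation of Section 4.2 with $k=\lceil(648nv)^{1/(d-2)}\rceil$. Bessel's inequality gives $\sum_\omega\|h_\omega\|^2\le v$, so some $\omega$ has $\|h_\omega\|^2\le v/m$. Let $f_0=ae_\omega$.

The vector $\bar\theta$ minimizes $\|\theta\|^2+\sum_t(Y_t-\langle\theta,\Phi_t\rangle)^2$. Comparing with $\theta=0$ gives $E_{f_0}\|\bar\theta\|^2\le2n$. Hence
$$E_{f_0}\|\bar f_n-f_0\|_{L^2}\ge a-E_{f_0}\langle\bar\theta,h_\omega\rangle\ge a-\sqrt{2nv/m}\ge a/2 .$$

**Upper bound.** Use the notation of Section 4.4, now with
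$$b_\gamma^2=v\,2^{-d-2}\,2^{-jd}\,2^{-(J-j)/2}\qquad\text{for }\gamma\text{ in level }j .$$
The Haar series has pointwise variance at most $(v/4)\sum_{i\ge1}2^{-i/2}\le v$. For $g\in\mathcal G$, let $\theta_g=(\langle g,\psi_\gamma\rangle_{L^2}/b_\gamma)_\gamma$. By (8) and $d\ge3$,
$$\|\theta_g\|^2\le\frac Cv\sum_{j<J}2^{j(d-2)}2^{(J-j)/2}\le\frac{C_2k^{d-2}}v .$$
Put $r=\lfloor n/6\rfloor$. Let $k$ be the largest power of two with $k^3\le n$ and $C_2k^{d-2}/v\le r/48$. Then $1/k$ is of the order claimed in the theorem.

Modify the series at finitely many points. Set $f=0$ at the centres of the cells. For each $g\in\mathcal N$, create $r$ switches for $u=(8/r)\langle\theta_g,\xi\rangle$, whose sets are distinct single points other than the centres. Since $\operatorname{Var}u\le4/(3r)\le1$, we still have $K(x,x)\le v$ everywhere.

The design labels $\lfloor n/2\rfloor$ centres, drawn independently and uniformly, and computes $\hat g$. By Lemma 11, (9) holds. The design then operates the $r$ switches belonging to $\hat g$ with target
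$$\alpha=\frac16+\frac{8\|\theta_{\hat g}\|^2}r\in\Big[\frac16,\frac13\Big].$$
This uses at most $n$ labels. Let $\bar z$ be the average output. By Lemma 10(i), the posterior mean of $\xi$ is
$$\frac{8\bar z}{4/3+64\|\theta_{\hat g}\|^2/r}\,\theta_{\hat g}=\frac{\bar z}\alpha\,\theta_{\hat g}.$$
Thus $\bar f_n=(\bar z/\alpha)P_J\hat g$ almost everywhere. Lemma 10(ii) gives $E_{f_0}(\bar z/\alpha-1)^2\le C(r^{-1}+k^{-2})$. Combining this with (8), (9) and $|P_J\hat g|\le1$ gives $E_{f_0}\|\bar f_n-f_0\|^2_{L^2}\le Ck^{-2}$. ∎

The discontinuity of this prior is inessential. The design only visits a fixed finite set. One can replace $\Phi$ by a continuous map that has the same values on this set, satisfies the same bound and is arbitrarily close in $L^2$. This leaves $\bar\theta$ unchanged.

### A.3 Proof of Theorem 4(ii)

Take $H=L^2(\mu;\mathbb C)$, viewed as a real Hilbert space, and let $\Phi(x)$ be the function $\omega\mapsto e^{i\omega\cdot x}$. The function $\tau_n^2$ can be much larger near the boundary of the cube than on average (compare [3]), so part (i) does not apply directly. Instead, we show that a single good design forces all the vectors $\Phi(x)$ close to a small subspace. Constants may now depend on $A$.

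**Lemma 12.** *Let $n\ge n_0(d,A)$ and $\varepsilon^2\ge1/n$. Suppose that some configuration of at most $n$ points has $S\le\varepsilon^2$. Then there is a subspace $H_1\subset H$ with*
$$\dim H_1\le Cn\varepsilon^2(\log n)^d,\qquad\sup_{x\in[0,1]^d}\operatorname{dist}(\Phi(x),H_1)^2\le5\varepsilon^2 .$$

*Proof.* Let $x_t$ be the points. Put $b_t(y)=\langle\Phi(x_t),V^{-1}\Phi(y)\rangle$ for $y\in[0,1]^d$, and $b_t(y)=0$ elsewhere. Then $V^{-1}\Phi(y)=\Phi(y)-\sum_tb_t(y)\Phi(x_t)$ on the cube. Taking the squared $V$-norm and integrating gives
$$S=\int_{[0,1]^d}\int\Big|1-\sum_tb_t(y)e^{i\omega\cdot(x_t-y)}\Big|^2d\mu(\omega)\,dy+\sum_t\|b_t\|_{L^2}^2. \tag{11}$$

Let $q(u)=\sum_tb_t(x_t-u)$. It is supported in $[-1,1]^d$, and (11) gives $\int q^2\le n\varepsilon^2$. Its Fourier transform is
$$\hat q(\omega)=\int_{[0,1]^d}\sum_tb_t(y)e^{i\omega\cdot(x_t-y)}\,dy .$$
By (11) and Jensen's inequality, $\int|1-\hat q|^2d\mu\le\varepsilon^2$. Therefore $\mu(|\hat q|\le1/2)\le4\varepsilon^2$.

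Partition $\mathbb R^d$ into unit cubes $Q$. The Sobolev embedding, Plancherel's theorem and the bounded support of $q$ give
$$\sum_Q\sup_Q|\hat q|^2\le C\sum_{|\beta|\le d}\int|\partial^\beta\hat q|^2\le C\int q^2\le Cn\varepsilon^2 .$$
So the set $\{|\hat q|>1/2\}$ meets at most $Cn\varepsilon^2$ cubes.

Put $p=\lceil\log n\rceil$. Let $H_1$ consist of the functions that are complex polynomials of degree less than $p$ on each of these cubes and vanish elsewhere. Its dimension is as claimed. On each cube, Taylor's theorem approximates $e^{i\omega\cdot x}$ to within $d^p/p!$, which is at most $n^{-(A+1)/2}$ for large $n$. Since $\mu(\mathbb R^d)\le n^A$, we get $\operatorname{dist}(\Phi(x),H_1)^2\le4\varepsilon^2+1/n$. ∎

*Proof of Theorem 4(ii).* Let $\nu=n(\log n)^{d+1}$, and take $k$ as in (7). Put $\varepsilon^2=\eta m/\nu$, where $\eta=\eta(d,\delta,A)>0$ is a small constant. For large $n$ we have $\varepsilon^2\ge1/n$.

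If every configuration of at most $n$ points has $S>\varepsilon^2$, then $\rho^2>\eta k^{-2}$ surely.

Otherwise take $H_1$ from Lemma 12. We split $H$ into $H_1$ and its orthogonal complement, as is done for bounds on the information gain in [21] (see also [12]). Use $\nu TW_\nu^{-1}\preceq I$ on $H_1$ and $\nu TW_\nu^{-1}\preceq\nu T$ on the complement. This gives
$$D_\nu\le\dim H_1+5\nu\varepsilon^2\le C\eta m .$$
The determinant of a positive block matrix is at most the product of the determinants of its diagonal blocks. Hence, for every realization of every design,
$$\log\det V\le\dim H_1\cdot\log(1+n^{A+1})+5n\varepsilon^2\le C\eta m .$$

Choose $\eta$ with $C\eta\le\min\{1/100,\ c_1\delta\}$, and take $f_0$ from Lemma 8. Lemma 7 and (7) give $P_{f_0}(Z_\nu>\nu a^2)\le\delta$. So $\rho>a/2$ with probability at least $1-\delta$.

In both cases, Lemma 5 gives (3) with radius $c\nu^{-1/(2+d)}$. For large $n$ this exceeds $n^{-1/(2+d)}/\log n$. ∎

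## References

[1] K. Abraham and N. Deo. Deep Gaussian process priors for Bayesian inference in nonlinear inverse problems. arXiv:2312.14294.

[2] S. Agapiou and S. Wang. Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli*, 2024.

[3] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker and A. Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. *STOC*, 2019.

[4] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 1993.

[5] I. Castillo. Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.*, 2008.

[6] I. Castillo and T. Randrianarisoa. Deep horseshoe Gaussian processes. arXiv:2403.01737.

[7] R. Castro, R. Willett and R. Nowak. Faster rates in regression via active learning. *NIPS*, 2005.

[8] D. L. Donoho and I. M. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 1998.

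[9] G. Finocchio and J. Schmidt-Hieber. Posterior contraction for deep Gaussian process priors. *J. Mach. Learn. Res.*, 2023.

[10] A. Ganguli and E. Constantinescu. A function-space dichotomy for compositional learning: exponential sub-optimality of the neural tangent kernel. arXiv:2607.06382.

[11] M. Giordano, K. Ray and J. Schmidt-Hieber. On the inability of Gaussian process regression to optimally learn compositional functions. *NeurIPS*, 2022. arXiv:2205.07764.

[12] D. Janz, A. Akhavan and A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450.

[13] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.

[14] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 1982.

[15] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

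[16] D. J. C. MacKay. Information-based objective functions for active data selection. *Neural Comput.*, 1992.

[17] C. A. Micchelli and G. Wahba. Design problems for optimal surface interpolation. In *Approximation Theory and Applications*, Academic Press, 1981.

[18] M. Opper and F. Vivarelli. General bounds on Bayes errors for regression with Gaussian processes. *NIPS*, 1998.

[19] N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

[20] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[21] S. Vakili, K. Khezeli and V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.
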